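# Anchor-Free Tensor Primitives: Global Homeomorphisms with Polynomial Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative modeling of large tensors benefits from coordinates that are compact, continuous and decodable by a formula. Lyu et al. obtain such coordinates by aligning Tucker factors with anchors. Their homeomorphism theorem has two hypotheses: the multilinear rank is fixed exactly, and each factor subspace overlaps its anchor. We remove both. This forces a change of decoder, since on the full fixed-rank manifold no continuous Tucker factor can be narrower than the ambient dimension. At exact rank, we construct a real-analytic embedding of the whole manifold. Its size is optimal up to a constant factor, and its inverse is a polynomial of logarithmic degree. For $n\times n$ matrices of rank $r$, it uses at most $24nr$ coordinates and degree $O(\log(2n/r))$. We then construct a homeomorphism on the singular variety of all tensors of bounded multilinear rank, again with a polynomial inverse, at a logarithmic cost in size. Both maps can be made to agree with the aligned primitive wherever the overlap exceeds a prescribed threshold.

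## 1 Introduction

Diffusion models for high-resolution fields are usually trained on a compressed representation, or *primitive*. DiffATS [1] builds one without a learned autoencoder. It computes a Tucker decomposition, rotates each factor toward a fixed anchor by orthogonal Procrustes (OP) alignment, and decodes by multiplying the factors back together.

The main theorem of [1] states that this *tensor Grassmannian primitive* (TGP) is a homeomorphism on a certain open set. That set excludes tensors whose rank drops in an aligned mode, and tensors whose factor subspace contains a direction orthogonal to the anchor. The second boundary is approached in practice: [1] reports a principal angle of $89.6^\circ$ on reaction-diffusion data. Relaxing the two hypotheses is left there as future work. We therefore ask:

> *Is there a single continuous, parameter-efficient primitive for all low-rank tensors that can still be decoded exactly using only additions and multiplications?*

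The answer is yes. Let $N_c$ be the number of core entries of the TGP and $N_f=\sum_k n_kr_k$ the number of factor entries, so that the TGP has size $N_c+N_f$. We prove the following.

- **Tucker decoding cannot be kept.** Continuous factors must have full width, however many anchors are blended (Prop. 2).
- **The overlap hypothesis can be dropped.** The entire fixed-rank manifold has a real-analytic primitive of size $N_c+23N_f$ with a decoder of logarithmic degree. Constant degree is possible at the cost of an arbitrarily small power of $n_k/r_k$ (Thms. 3 and 4).
- **The exact-rank hypothesis can be dropped too.** The entire bounded-rank variety has a primitive of size $O\big(N_c+\sum_k n_kr_k\log(2n_k/r_k)\big)$ with a polynomial decoder (Thm. 6).
- **The TGP can be completed.** The new primitives can be chosen to equal the TGP, padded with zeros, wherever the overlap is at least a given $\eta>0$ (Cor. 7).

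## 2 Related Works

**Canonicalization.** Besides [1], OP alignment of Tucker factors to a reference is used in [2]. Dym, Lawrence and Siegel [3] show that continuous canonicalization is impossible for several group actions. They restore continuity of averaged functions with weights that vanish where a frame degenerates. Our obstruction is of the same type, and we borrow the idea of vanishing weights.

**Global Embeddings.** An exact continuous autoencoder exists whenever the data manifold embeds in the latent space [4], but this says nothing about the form of the decoder. Projection matrices give global coordinates on the Grassmannian at quadratic cost, and equivariant embeddings cannot do better for large $n$ [5].

The closest general result is that a smooth affine variety of dimension $D$ has a closed embedding in affine $(2D+1)$-space [6, 7]. This already gives the Grassmannian a primitive of linear size with *some* polynomial decoder, but supplies no degree bound. At exact rank, our contribution is an explicit decoder of logarithmic degree. At bounded rank, algebraic embeddings give no compression at all, by Prop. 2(b).

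**Low-rank Recovery and Subspace Designs.** A matrix of rank at most $r$ is determined by $O(nr)$ linear measurements, and is recovered by convex programming [8] or by an algebraic algorithm with branching [9]. By Prop. 2(b), such decoders cannot be polynomial. From Forbes and Shpilka [9] we take the device of restricting a bivariate polynomial to $O(r)$ lines. Our count of degenerate windows is the folded-Wronskian argument of Guruswami and Kopparty [10], with additive shifts. Propagating gauge-invariant local data past erasures resembles phase retrieval by polarization [11], and the recursion in Sec. 4.4 resembles hierarchical matrices [12].

## 3 Background

**Low-rank Tensors.** Let $\mathbb T=\mathbb R^{n_1\times\cdots\times n_d}$ with $d\ge2$. As in [1], fix modes $\mathcal I=\{l,\dots,d\}$ and ranks $1\le r_k<n_k$ for $k\in\mathcal I$. Put $p=|\mathcal I|$. Write $S_k(\mathcal X)=X_{(k)}X_{(k)}^\top$, where $X_{(k)}$ is the mode-$k$ unfolding, and define
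$$\mathcal M_{=}=\{\mathcal X:\operatorname{rank}S_k(\mathcal X)=r_k\ \ \forall k\in\mathcal I\},\qquad \mathcal M_{\le}=\{\mathcal X:\operatorname{rank}S_k(\mathcal X)\le r_k\ \ \forall k\in\mathcal I\}.$$
Matrices are the case $d=l=2$. Set
$$N_c=\prod_{k<l}n_k\prod_{k\in\mathcal I}r_k,\qquad N_f=\sum_{k\in\mathcal I}n_kr_k,\qquad D=N_c+\sum_{k\in\mathcal I}r_k(n_k-r_k).$$
We identify $\mathrm{Gr}(n,r)$ with the rank-$r$ orthogonal projectors on $\mathbb R^n$. Tensors supported on prescribed factor subspaces form a vector bundle of rank $N_c$ over $\prod_k\mathrm{Gr}(n_k,r_k)$. Its image is $\mathcal M_\le$, which is therefore a closed semialgebraic cone of dimension at most $D$. When discussing $\mathcal M_=$ we assume it is nonempty. It is then a real-analytic manifold of dimension $D$.

**Aligned Primitives.** For anchors $U_{k,0}\in\mathbb R^{n_k\times r_k}$ with orthonormal columns, define the overlap
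$$\omega(\mathcal X)=\min_{k\in\mathcal I}\lambda_{\min}\big(U_{k,0}^\top S_k(\mathcal X)U_{k,0}\big).$$
The theorem of [1] says that the TGP map $\Phi_0$ is a homeomorphism from $\{\mathcal X\in\mathcal M_=:\omega(\mathcal X)>0\}$ onto its image in $\mathbb R^{N_c+N_f}$. Its inverse is $\Psi_0(\mathcal G,U_l,\dots,U_d)=\mathcal G\times_lU_l\cdots\times_dU_d$.

**Polynomial Primitives.** A *polynomial primitive of size $m$* for a set $\mathcal M\subset\mathbb R^N$ consists of a continuous encoder $\Phi:\mathcal M\to\mathbb R^m$ and a polynomial decoder $\Psi:\mathbb R^m\to\mathbb R^N$ with $\Psi\circ\Phi=\mathrm{id}_{\mathcal M}$. The encoder is then a homeomorphism onto its image. The decoder is defined on every generated sample, including samples off that image.

**Linear Sketches.** We use the following standard fact, proved in App. A.1.

**Lemma 1.** *Let $\mathcal K\subset\mathbb R^N$ be a closed semialgebraic cone of dimension at most $m$. After rescaling, almost every linear map $\mathcal A:\mathbb R^N\to\mathbb R^m$ satisfies $\|\mathcal Av\|\ge\|v\|$ for all $v\in\mathcal K$.*

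## 4 Search for Global Primitives

### 4.1 Why Do More Anchors Not Suffice?

A natural repair is to align with several anchors, weight the resulting factors by a partition of unity, and concatenate them. This produces a wider continuous Tucker factor. Another is to use linear measurements as the primitive. Neither gives a compact polynomial primitive.

**Proposition 2.**

*(a) Suppose $n_1=\dots=n_d=n$ and all $r_k=r$. Let $k\in\mathcal I$, and let $U:\mathcal M_=\to\mathbb R^{n\times w}$ be continuous with $\operatorname{range}S_k(\mathcal X)\subset\operatorname{range}U(\mathcal X)$ for all $\mathcal X$. Then $w\ge n$.*

*(b) If a polynomial primitive for $\mathcal M_=$ or $\mathcal M_\le$ has an encoder that is Lipschitz on the unit ball, then its size is at least $n_1\cdots n_d$.*

*(c) Every polynomial primitive for $\mathcal M_=$ has size at least $D$.*

The proof is in App. A.2. By (a), we must describe a subspace without storing a spanning set for it.

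### 4.2 Local Relations Provide Global Coordinates

We store linear relations that hold on the subspace, since these involve no choice of basis. Identify $v\in\mathbb R^n$ with the polynomial $v(x)=e(x)^\top v$, where $e(x)=(1,x,\dots,x^{n-1})^\top$. For $P\in\mathrm{Gr}(n,r)$ with range $V$, put
$$F(t,x)=e(t)^\top Pe(x).$$
Then $F(t,\cdot)\in V$ for every $t$. Fix an integer $s\ge2$ and nodes $x_j=rj$ for $1\le j\le3n$. The encoder has three steps.

*Step 1: Seed lines.* Store the coefficients of the polynomials $f^{(0)}_i(x)=F(x,x+i)$ for $0\le i<5r$.

*Step 2: Window relations.* Let $E_j$ be the matrix with rows $e(x_j+u)^\top$ for $0\le u\le2r-2$. For $0\le b<s$, define
$$B_j=PE_j^\top E_jP+I-P,\qquad w_j=\det B_j\ge0,\qquad a_{j,b}=e(sx_j+b)^\top\operatorname{adj}(B_j)\,PE_j^\top .$$
Store the row vectors $a_{j,b}=(a_{j,b,u})_u$. For $v\in V$ we have $PE_j^\top E_jv=B_jv$, and hence
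$$w_j\,v(sx_j+b)=\sum_{u=0}^{2r-2}a_{j,b,u}\,v(x_j+u).\tag{1}$$

*Step 3: Erasure kernel.* Some weights $w_j$ may vanish, but at least $2n$ are positive (App. A.3). So $\langle f,g\rangle=\sum_jw_jf(x_j)g(x_j)$ is an inner product on polynomials of degree less than $2n$. Let $\pi_0,\dots,\pi_{2n-1}$ be its monic orthogonal polynomials. Store the coefficients of
$$\alpha=\pi_{2n-1},\qquad \beta=\pi_{2n-2}/\langle\pi_{2n-2},\pi_{2n-2}\rangle .$$

**Decoding.** Form the polynomial
$$K(x,x')=\frac{\alpha(x)\beta(x')-\beta(x)\alpha(x')}{x-x'},$$
whose coefficients are bilinear in those of $\alpha$ and $\beta$. Start with $W_0=5r$ lines. Given $f^{(h)}_i$ for $0\le i<W_h$, compute
$$f^{(h+1)}_{si+b}(x)=\sum_{j=1}^{3n}K\Big(\frac xs+i,\,x_j\Big)\sum_{u=0}^{2r-2}a_{j,b,u}\,f^{(h)}_{i+u}(x_j-i)\tag{2}$$
for $0\le i\le W_h-2r+1$ and $0\le b<s$. This gives $W_{h+1}=s(W_h-2r+2)$ polynomials. After $L=\lceil\log_s(n/r)\rceil$ rounds, a fixed linear map returns $P$.

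**Analysis of the Subspace Primitive.** Each round multiplies the number of lines on which $F$ is known. The same stored relations serve every line in every round, which keeps the size linear in $nr$.

**Theorem 3.** *For $1\le r<n$ and $s\ge2$, this construction is a polynomial primitive for all of $\mathrm{Gr}(n,r)$, of size at most $(6s+10)nr$. The encoder is rational without poles on $\mathrm{Gr}(n,r)$. The decoder is homogeneous of degree $3\lceil\log_s(n/r)\rceil+1$.*

The proof is in App. A.3.

### 4.3 Anchor-free Tensor Primitives

The Tucker core also depends on a choice of bases, so it must be replaced as well. Fix $\mathcal A:\mathbb T\to\mathbb R^D$ from Lemma 1 for the cone $\mathcal M_\le$, and let $\mathcal X\in\mathcal M_=$.

*Step 1: Mode projectors.* Let $P_k$ be the orthogonal projector onto $\operatorname{range}S_k(\mathcal X)$. Define the orthogonal projector $\Pi\mathcal Y=\mathcal Y\times_lP_l\cdots\times_dP_d$ on $\mathbb T$.

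*Step 2: Subspace codes.* Let $(\Phi_k,\Psi_k)$ be the primitive of Thm. 3 for $\mathrm{Gr}(n_k,r_k)$, and set $z_k=\Phi_k(P_k)$.

*Step 3: Core code.* Set $y=\mathcal A(\Pi\mathcal A^*\mathcal A\Pi+I-\Pi)^{-1}\mathcal X$.

The encoder and decoder are
$$\Phi(\mathcal X)=(y,z_l,\dots,z_d),\qquad \Psi(y,z_l,\dots,z_d)=(\mathcal A^*y)\times_l\Psi_l(z_l)\cdots\times_d\Psi_d(z_d).$$

**Theorem 4 (Homeomorphism without anchors).** *For every $s\ge2$, the map $\Phi$ is a real-analytic embedding of all of $\mathcal M_=$ into $\mathbb R^m$, with*
$$m\le N_c+(6s+11)N_f .$$
*Its inverse is the restriction of $\Psi$, a homogeneous polynomial map of degree*
$$1+\sum_{k\in\mathcal I}\big(3\lceil\log_s(n_k/r_k)\rceil+1\big).$$

The proof is in App. A.4. For $s=2$ the size is at most $N_c+23N_f$. If all $r_k\le n_k/2$, this is at most $46D$, so it is optimal up to an absolute constant by Prop. 2(c).

For an $n\times n\times n$ tensor with two modes of rank $r$, the TGP uses $nr^2+2nr$ coordinates and Thm. 4 uses at most $nr^2+46nr$. The leading term is unchanged. Alternatively, for any fixed $L\ge1$, the choice $s=\lceil\max_k(n_k/r_k)^{1/L}\rceil$ gives degree at most $1+p(3L+1)$, independently of the dimensions and ranks.

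### 4.4 Rank-adaptive Tensor Primitives

When the rank drops, the projectors $P_k$ jump. We replace them by fractional powers of the Gram matrices, which remain continuous. The next lemma shows that such an operator is enough to decode a vector in its range, even across changes of rank.

**Lemma 5 (Lifting).** *Let $X$ be a metric space, let $N,\varrho\ge1$, and put $\kappa=4N\varrho^2$. Suppose that:*

1. *$Q:X\to\mathbb R^{N\times N}$ is continuous and positive semidefinite, and at each point its eigenvalues are among the values of continuous functions $\lambda_1\ge\dots\ge\lambda_\varrho\ge\lambda_{\varrho+1}=0$;*
2. *$\xi:X\to\mathbb R^N$ is continuous, and $\xi=Q^\kappa\tilde\xi$ for some bounded, possibly discontinuous, function $\tilde\xi$;*
3. *$\mathcal A:\mathbb R^N\to\mathbb R^m$ is linear, and $\|\mathcal Av\|\ge\|v\|$ for all $x\in X$ and $v\in\operatorname{range}Q(x)$.*

*Then there are a continuous map $z:X\to\mathbb R^{m+2\varrho}$ and a polynomial map $\Theta$ such that $\xi=\Theta(Q,z)$ on $X$.*

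The proof is in App. A.5. We encode $\mathcal X\in\mathcal M_\le$ as follows.

*Step 1: Soft projectors.* Compute a small fractional power $Q_k$ of each $S_k(\mathcal X)$.

*Step 2: Recursive halving.* Split the columns of $Q_k$ into two blocks. By Lemma 5, each block is recovered from a short code and a positive semidefinite matrix of half the order. Recurse on these two matrices until their order is at most $r_k$.

*Step 3: Core code.* Apply Lemma 5 to $\mathcal X$ and the operator $\mathcal Y\mapsto\mathcal Y\times_lQ_l\cdots\times_dQ_d$.

**Theorem 6 (Homeomorphism without anchors or exact rank).** *The whole variety $\mathcal M_\le$ has a polynomial primitive of size at most*
$$N_c+2\prod_{k\in\mathcal I}r_k+6\sum_{k\in\mathcal I}n_kr_k\Big\lceil\log_2\frac{n_k}{r_k}\Big\rceil .$$
*Its decoder is computed by a division-free arithmetic circuit of size polynomial in $n_1\cdots n_d$.*

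The proof is in App. A.6. Since $\prod_kr_k\le N_c$, the size exceeds that of the TGP by at most a logarithmic factor. The aligned coordinates can also be retained where they work well.

**Corollary 7 (Completion of the TGP).** *Fix anchors and $\eta>0$. With $N_c+N_f$ more coordinates than in Thm. 4 (respectively Thm. 6), there is a polynomial primitive for $\mathcal M_=$ (respectively $\mathcal M_\le$) whose encoder equals $(\Phi_0(\mathcal X),0)$ whenever $\omega(\mathcal X)\ge\eta$.*

The proof is in App. A.7.

## 5 Conclusion and Discussion

Neither anchor overlap nor exact rank is needed for a compact homeomorphic primitive with an exact polynomial decoder. Removing the first hypothesis costs a constant factor in size, and removing both costs at most a logarithmic factor.

These are representation theorems, and we report no experiments. We prove no conditioning bounds, and the interpolation in Sec. 4.2 and the fractional powers in Sec. 4.4 are likely to be numerically delicate. The decoder of Thm. 6 has a small circuit but high degree. We do not know whether the logarithm in Thm. 6 is necessary, or whether the trade-off between size and degree in Thm. 4 is optimal.

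## A Proofs

### A.1 Proof of Lemma 1

The unit vectors of $\mathcal K$ form a compact semialgebraic set $\Sigma$ of dimension at most $m-1$. For each $v\in\Sigma$, the equation $\mathcal Av=0$ imposes $m$ independent linear conditions on $\mathcal A$. Hence $\{(v,\mathcal A):v\in\Sigma,\ \mathcal Av=0\}$ has dimension at most $mN-1$, and its projection to $\mathbb R^{m\times N}$ has measure zero. Outside this projection, $\min_{v\in\Sigma}\|\mathcal Av\|>0$ by compactness. Rescale $\mathcal A$. ∎

### A.2 Proof of Proposition 2

(a) Choose a mode $k'\ne k$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. For a unit vector $v\in\operatorname{span}(\mathbf e_r,\dots,\mathbf e_n)$, let $\mathcal R_v$ be the rank-one tensor with factor $v$ in modes $k,k'$ and factor $\mathbf e_r$ in the others. Then
$$\mathcal X_v=\sum_{i<r}\mathbf e_i^{\otimes d}+\mathcal R_v$$
lies in $\mathcal M_=$, and $\mathcal X_{-v}=\mathcal X_v$.

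The mode-$k$ subspaces $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{r-1},v)$ form the bundle $\mathbb R^{r-1}\oplus\gamma$ over $\mathbb{RP}^{n-r}$, where $\gamma$ is the tautological line bundle. Since $U^\top$ is injective on $\operatorname{range}U$, the maps $U(\mathcal X_v)^\top$ embed this bundle in the trivial bundle $\mathbb R^w$.

Recall that $H^*(\mathbb{RP}^{n-r};\mathbb F_2)=\mathbb F_2[a]/(a^{n-r+1})$ and that $\gamma$ has total Stiefel–Whitney class $1+a$ [13, §4]. By the Whitney product formula, the orthogonal complement of the embedded bundle has total class $1+a+\dots+a^{n-r}$. Its rank is $w-r$, so $w-r\ge n-r$.

(b) The encoder extends to the origin with the same Lipschitz bound. Let $z_0$ be its value there, so that $\Psi(z_0)=0$. For $\mathcal X$ in the domain and $t\downarrow0$,
$$t\mathcal X=\Psi(\Phi(t\mathcal X))=d\Psi_{z_0}\big(\Phi(t\mathcal X)-z_0\big)+O(t^2).$$
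Dividing by $t$ shows that $\mathcal X\in\operatorname{range}d\Psi_{z_0}$. The domain spans $\mathbb T$, because it contains a nonzero tensor and is invariant under the irreducible action of $\prod_k\mathrm{GL}(n_k)$. Hence $m\ge\dim\mathbb T$.

(c) By invariance of domain, a $D$-manifold has no continuous injection into $\mathbb R^m$ for $m<D$. ∎

### A.3 Proof of Theorem 3

**Most weights are positive.** Choose a basis $v_1,\dots,v_r$ of $V$ consisting of monic polynomials of degrees $d_1<\dots<d_r\le n-1$. Consider
$$C(x)=\det\big[v_c(x+i)\big]_{0\le i<r,\ 1\le c\le r}.$$
Unitriangular row operations replace $v_c(x+i)$ by the $i$-th forward difference of $v_c$. That difference equals $d_c(d_c-1)\cdots(d_c-i+1)\,x^{d_c-i}$ plus lower terms, and is zero if $i>d_c$. Thus
$$\deg C\le\sum_cd_c-\binom r2\le r(n-r).$$
The coefficient in degree $\sum_cd_c-\binom r2$ is the Vandermonde determinant $\prod_{c<c'}(d_{c'}-d_c)\ne0$. So $C$ is not the zero polynomial.

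If $w_j=0$, some nonzero $v\in V$ has $E_jv=0$. It vanishes at $x_j,\dots,x_j+2r-2$, so $C$ vanishes at the $r$ points $x_j,\dots,x_j+r-1$. These $r$-point sets are disjoint for different $j$. Hence at most $n-r$ of the $3n$ weights vanish, and more than $2n$ are positive.

**Regularity and size.** The data in Steps 1 and 2 are polynomial in $P$. The inner product in Step 3 is polynomial in $P$, and is positive definite for every $P\in\mathrm{Gr}(n,r)$. By Gram–Schmidt, $\alpha$ and $\beta$ are rational in $P$ without poles. The number of stored coordinates is
$$5r(2n-1)+3ns(2r-1)+(4n-1)\le(6s+10)nr.$$

**Reproducing formula.** The Christoffel–Darboux identity [14, §3.2], in monic normalization, states that
$$K(x,x')=\sum_{i=0}^{2n-2}\frac{\pi_i(x)\pi_i(x')}{\langle\pi_i,\pi_i\rangle}.$$
Consequently, every polynomial $g$ of degree at most $2n-2$ satisfies
$$g(x)=\sum_{j=1}^{3n}K(x,x_j)\,w_j\,g(x_j).\tag{3}$$

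**Correctness of the recursion.** We claim that
$$f^{(h)}_i(x)=F(s^{-h}x,\ x+i)\qquad(0\le i<W_h).\tag{4}$$
This holds for $h=0$ by definition. Assume it for $h$, and fix $i,b$ as in (2). The polynomial
$$g(x)=F\big(s^{-h}(x-i),\ sx+b\big)$$
has degree at most $2n-2$. For each $j$, put $t_j=s^{-h}(x_j-i)$ and apply (1) to $F(t_j,\cdot)\in V$. Since $i+u<W_h$, we obtain
$$w_j\,g(x_j)=\sum_ua_{j,b,u}\,F(t_j,x_j+u)=\sum_ua_{j,b,u}\,f^{(h)}_{i+u}(x_j-i).$$
By (3), the right side of (2) therefore equals
$$g(x/s+i)=F(s^{-h-1}x,\ x+si+b).$$
This proves (4) for $h+1$.

**Termination and degree.** Because $s\ge2$, we have $W_{h+1}-4r\ge s(W_h-4r)$. Hence $W_L\ge s^Lr\ge n$.

Consider the linear map that sends $Z\in\mathbb R^{n\times n}$ to the $n$ polynomials $e(s^{-L}x)^\top Z\,e(x+i)$, $0\le i<n$. If they all vanish, then for each $x$ the polynomial $e(s^{-L}x)^\top Z\,e(\cdot)$ has degree less than $n$ and has $n$ roots. This forces $Z=0$. The map thus has a linear left inverse, which by (4) sends $(f^{(L)}_i)_{i<n}$ to $P$.

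Formula (2) makes sense for arbitrary stored values, and is linear in each of $\alpha$, $\beta$, $a$ and $f^{(h)}$. Each round raises the degree by three, so the decoder is homogeneous of degree $3L+1$. ∎

### A.4 Proof of Theorem 4

Since $\operatorname{range}\Pi\subset\mathcal M_\le$, the operator $B=\Pi\mathcal A^*\mathcal A\Pi+I-\Pi$ satisfies $B\succeq I$. It commutes with $\Pi$, and $\Pi\mathcal X=\mathcal X$. So $\mathcal Y=B^{-1}\mathcal X$ lies in $\operatorname{range}\Pi$, and
$$\Pi\mathcal A^*y=\Pi\mathcal A^*\mathcal A\Pi\mathcal Y=B\mathcal Y=\mathcal X .$$
By Thm. 3, $\Psi_k(z_k)=P_k$. Hence $\Psi(\Phi(\mathcal X))=\Pi\mathcal A^*y=\mathcal X$.

The pseudoinverse is real-analytic on matrices of constant rank, so $P_k=S_kS_k^+$ is real-analytic on $\mathcal M_=$. The same then holds for $z_k$ and $y$. An analytic map with a polynomial left inverse is an immersion and a homeomorphism onto its image, hence an analytic embedding.

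The size is at most $D+(6s+10)N_f\le N_c+(6s+11)N_f$. The decoder is linear in $y$ and in each $\Psi_k(z_k)$, which gives the stated degree. ∎

### A.5 Proof of Lemma 5

For $1\le j\le\varrho$, put $\delta_j=\lambda_j-\lambda_{j+1}$. On the open set $X_j=\{\delta_j>0\}$, let $\Pi_j$ be the spectral projector of $Q$ for the eigenvalues that are at least $\lambda_j$.

**Spectral projectors as polynomials.** The polynomials $g_j(t)=\prod_{i\le j}(t-\lambda_i)$ and $h_j(t)=\prod_{j<i\le\varrho+1}(t-\lambda_i)$ have resultant
$$R_j=\prod_{i\le j<i'\le\varrho+1}(\lambda_i-\lambda_{i'}).$$
There is an identity $\sigma_jg_j+\tau_jh_j=R_j$ in which the coefficients of $\sigma_j,\tau_j$ are signed minors of the Sylvester matrix. In particular they are polynomial in $\lambda=(\lambda_1,\dots,\lambda_\varrho)$.

The polynomial $\tau_jh_j$ takes the value $R_j$ at $\lambda_1,\dots,\lambda_j$, and the value $0$ at $\lambda_{j+1},\dots,\lambda_{\varrho+1}$. Thus $T_j=(\tau_jh_j)(Q)$ is polynomial in $(Q,\lambda)$ and equals $R_j\Pi_j$ on $X_j$. Moreover $R_j\ge\delta_j^{e_j}$, where $e_j=j(\varrho+1-j)\le\varrho^2$. In particular $\Pi_j$ is continuous on $X_j$.

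**Weighted least squares.** On $X_j$ define
$$B_j=\Pi_j\mathcal A^*\mathcal A\Pi_j+I-\Pi_j\succeq I,\qquad \Lambda_j=B_j^{-1}\Pi_j\mathcal A^*.$$
The range of $\Lambda_j$ lies in $\operatorname{range}\Pi_j$, and $O_j=\mathcal A\Lambda_j$ is the orthogonal projector onto $\mathcal A(\operatorname{range}\Pi_j)$. The matrix
$$\widehat\Lambda_j=\operatorname{adj}\big(T_j\mathcal A^*\mathcal AT_j+R_j^2I-R_jT_j\big)\,T_j\mathcal A^*$$
is polynomial in $(Q,\lambda)$, and equals $R_j^{2N-1}\det(B_j)\,\Lambda_j$ on $X_j$.

Put $E=\kappa/2=2N\varrho^2$, and define
$$c_j=\frac{\delta_j^E}{R_j^{2N-1}\det B_j}\ \text{ on }X_j,\qquad c_j=0\ \text{ elsewhere}.$$
We have $0\le c_j\le\delta_j^{E-(2N-1)e_j}$, and this exponent is positive. So $c_j$ is continuous on $X$. Therefore
$$\Lambda=\sum_{j=1}^\varrho c_j\widehat\Lambda_j=\sum_{j:\,\delta_j>0}\delta_j^E\Lambda_j,\qquad H=\mathcal A\Lambda=\sum_{j:\,\delta_j>0}\delta_j^EO_j$$
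are continuous on $X$ and polynomial in $(Q,\lambda,c)$.

The matrix $H$ is positive semidefinite with range $\mathcal A(\operatorname{range}Q)$. Indeed, the last $j$ with $\delta_j>0$ has $\lambda_{j+1}=0$, and if there is no such $j$ then $Q$ and $H$ both vanish.

Define
$$y=H^+\mathcal A\xi,\qquad z=(y,\lambda,c)\in\mathbb R^{m+2\varrho}.$$
The vectors $\Lambda y$ and $\xi$ lie in $\operatorname{range}Q$ and have the same image under $\mathcal A$. By hypothesis 3 they are equal. So $\xi=\Lambda y$ is a polynomial in $(Q,z)$.

**Continuity of $y$.** We first show that $\zeta=(H^+)^2\mathcal A\xi$ is bounded. At a given point, let $j_1<\dots<j_q$ be the indices with $\delta_j>0$. Put $j_0=0$, $\Pi_0=0$ and $O_0=0$.

The projectors $O_{j_a}$ are nested. On the range of $O_{j_a}-O_{j_{a-1}}$, the matrix $H$ acts as the scalar
$$\sum_{i\ge j_a}\delta_i^E\ \ge\ (\lambda_{j_a}/\varrho)^E,$$
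because $\sum_{i\ge j_a}\delta_i=\lambda_{j_a}$.

The eigenvalues of $Q$ not selected by $\Pi_{j_{a-1}}$ are at most $\lambda_{j_{a-1}+1}=\lambda_{j_a}$. Also, $O_{j_a}-O_{j_{a-1}}$ annihilates $\mathcal A\Pi_{j_{a-1}}\xi$. Hence
$$\|(O_{j_a}-O_{j_{a-1}})\mathcal A\xi\|\le\|\mathcal A\|\,\|(I-\Pi_{j_{a-1}})Q^\kappa\tilde\xi\|\le\|\mathcal A\|\,\lambda_{j_a}^{\kappa}\,\|\tilde\xi\|.$$
Since $\kappa=2E$, summing over $a$ gives $\|\zeta\|\le\varrho^{\kappa+1}\|\mathcal A\|\,\|\tilde\xi\|$.

Now let $x_\nu\to x$. Every subsequence has a further subsequence along which $\zeta(x_\nu)$ converges, say to $\zeta_*$. Passing to the limit in $H^2\zeta=\mathcal A\xi$ gives $H(x)^2\zeta_*=\mathcal A\xi(x)$. Along this subsequence,
$$y(x_\nu)=H(x_\nu)\zeta(x_\nu)\ \longrightarrow\ H(x)\zeta_*=H(x)^+\mathcal A\xi(x)=y(x).$$
Thus $y$ is continuous. ∎

### A.6 Proof of Theorem 6

**Positive semidefinite matrices.** Let $\mathcal S(n,r)$ be the set of positive semidefinite $n\times n$ matrices of rank at most $r$. We show by induction on $h\ge0$ that if $n\le2^hr$, then $\mathcal S(n,r)$ has a polynomial primitive of size at most $(4h+1)nr$.

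If $n\le r$, store all $n^2\le nr$ entries. This covers $h=0$. Otherwise $n\ge2$ and $h\ge1$. Write $G\in\mathcal S(n,r)$ as $[G_1\ G_2]$, with $\nu_1=\lceil n/2\rceil$ and $\nu_2=\lfloor n/2\rfloor$ columns. Both $\nu_i$ are at most $2^{h-1}r$. Put
$$\kappa_i=4n\nu_ir^2,\qquad G_i'=(G_i^\top G_i)^{1/(2\kappa_i)}\in\mathcal S(\nu_i,r).$$
The matrix $G_i'$ is continuous in $G$. Apply Lemma 5 on $X=\mathcal S(n,r)$, with $N=n\nu_i$, $\varrho=r$, $\xi=G_i$, and the operator $Q:Z\mapsto ZG_i'$ on $\mathbb R^{n\times\nu_i}$. Its hypotheses hold for the following reasons.

1. Take $\lambda_1,\dots,\lambda_r$ to be the largest eigenvalues of $G_i'$, padded with zeros if $\nu_i<r$.
2. The polar decomposition gives $G_i=\tilde\xi\,(G_i')^{\kappa_i}$, where $\tilde\xi$ is a partial isometry.
3. The range of $Q$ consists of matrices of rank at most $r$. These form a closed semialgebraic cone of dimension at most $r(n+\nu_i-1)$, so Lemma 1 supplies $\mathcal A$ with this many rows.

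Thus $G_i$ is a polynomial in $G_i'$ and $r(n+\nu_i+1)$ continuous coordinates. Encode $G_1'$ and $G_2'$ by the induction hypothesis. The total size is at most
$$(4h-3)nr+3nr+2r\le(4h+1)nr.$$

**Tensors.** Put $N=n_1\cdots n_d$, $\varrho=\prod_{k\in\mathcal I}r_k$ and $\kappa=4N\varrho^2$. For $\mathcal X\in\mathcal M_\le$ define
$$Q_k=S_k(\mathcal X)^{1/(2p\kappa)}\in\mathcal S(n_k,r_k),\qquad Q\mathcal Y=\mathcal Y\times_lQ_l\cdots\times_dQ_d .$$
These are continuous in $\mathcal X$. We check the hypotheses of Lemma 5 for $\xi=\mathcal X$.

1. Form the $\varrho$ products obtained by choosing one of the $r_k$ largest eigenvalues of each $Q_k$, and sort them. The sorted values are continuous and include every nonzero eigenvalue of $Q$.
2. Express $\mathcal X$ in orthonormal eigenbases of the matrices $S_k(\mathcal X)$, $k\in\mathcal I$, with eigenvalues $\mu_{k,i}$. The $i$-th slice in mode $k$ has squared norm $\mu_{k,i}$. So the entry with indices $(i_1,\dots,i_d)$ has absolute value at most
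$$\min_{k\in\mathcal I}\mu_{k,i_k}^{1/2}\le\prod_{k\in\mathcal I}\mu_{k,i_k}^{1/(2p)}.$$
The right side is the corresponding eigenvalue of $Q^\kappa$. Hence $\mathcal X=Q^\kappa\tilde\xi$ with $\|\tilde\xi\|\le\sqrt N$.
3. Since $\operatorname{range}Q\subset\mathcal M_\le$, Lemma 1 supplies $\mathcal A$ with $D$ rows.

Therefore $\mathcal X$ is a polynomial in $Q_l,\dots,Q_d$ and $D+2\varrho$ continuous coordinates. Encode each $Q_k$ by the first part, with $h_k=\lceil\log_2(n_k/r_k)\rceil\ge1$. The total size is at most
$$D+2\varrho+\sum_k(4h_k+1)n_kr_k\le N_c+2\varrho+6\sum_kh_kn_kr_k .$$

**Circuit size.** The decoder invokes Lemma 5 at most $1+2\sum_kn_k$ times. Each invocation uses polynomially many sums, products and determinants of matrices of order polynomial in $N$. Determinants have division-free circuits of polynomial size [15], so the decoder does too. ∎

### A.7 Proof of Corollary 7

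On $\mathcal M_\le$, the condition $\omega>0$ forces every $S_k$ to have rank $r_k$. By the theorem of [1], $\Phi_0$ is therefore continuous on $\{\omega>0\}$.

Let $\chi\in[0,1]$ be a continuous function of $\omega$ that equals $0$ for $\omega\le\eta/2$ and $1$ for $\omega\ge\eta$. Then $\chi\Phi_0$ extends continuously by zero. Since $\Psi_0$ is homogeneous of degree $p+1$, we have $\Psi_0(\chi\Phi_0(\mathcal X))=\chi^{p+1}\mathcal X$. Put $\theta=1-\chi^{p+1}$.

On $\mathcal M_=$, take $(\Phi,\Psi)$ from Thm. 4, with $\Psi$ homogeneous of degree $e$. Encode $\mathcal X$ as $\big(\chi\Phi_0(\mathcal X),\ \theta^{1/e}\Phi(\mathcal X)\big)$.

On $\mathcal M_\le$, take $(\Phi,\Psi)$ from Thm. 6, translated so that $\Phi(0)=0$. Encode $\mathcal X$ as $\big(\chi\Phi_0(\mathcal X),\ \Phi(\theta\mathcal X)\big)$.

Both encoders are continuous, and the polynomial $(z,z')\mapsto\Psi_0(z)+\Psi(z')$ returns $\chi^{p+1}\mathcal X+\theta\mathcal X=\mathcal X$. When $\omega\ge\eta$ we have $\chi=1$ and $\theta=0$, so the code is $(\Phi_0(\mathcal X),0)$. ∎
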